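\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,a4wide,hyperref}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}

\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[High-dimensional sparse GLARMA models]{Minimax estimation and variable selection in high-dimensional sparse GLARMA models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gomtsyan, L\'evy-Leduc, Ouadah, Sansonnet and Blein gave a consistency theorem for the Poisson GLARMA model with one moving average coefficient, a known intercept and no covariates. We treat the sparse model itself, with any finite order $q$ and with $p$ covariates, where $p$ may far exceed the sample size $n$. If $s$ coefficients are non null, a penalized likelihood estimator recovers the regression function and the moving average coefficients with squared error of order $s\log(np)/n$. This finite sample bound holds for every design and requires no stationarity, contraction or sign condition. It is minimax optimal for well conditioned designs when $p/s$ is at least a power of $n$. We also prove exact support recovery, and show that a two-stage procedure based on the Lasso attains the same rate under a compatibility condition.
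\end{abstract}

\maketitle

\section{Introduction}

Counts recorded over time, such as hospital admissions or gene expression measurements, often come with many candidate explanatory variables, of which only a few matter. Finding these variables calls for a regression model that accounts for serial dependence. The available models are surveyed in \cite{handbook}. Among them, the observation-driven models of \cite{cox} have an explicit likelihood. They include the Generalized Linear Autoregressive Moving Average (GLARMA) models studied in \cite{dds03,dds05}.

Likelihood theory for observation-driven models mostly concerns a fixed number of parameters and an ergodic regime, obtained through stability conditions on the coefficients: see \cite{ddm,sdr,all} for estimation and \cite{dk} for model selection. For the simplest Poisson GLARMA model, ergodicity is proved in \cite{dds03} and the components of a central limit theorem are given in \cite{dds05}. In high dimension, Hall, Raskutti and Willett \cite{hrw} obtain error bounds for log-linear Poisson vector autoregressions with nonpositive coefficients. Their log-mean is linear in the observed past, so that their log-likelihood is concave, which is not the case for GLARMA models. See also \cite{mks} for recent work on sparse networks of count series.

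We work with the following model. Let $x_t=(1,x_{t,1},\dots,x_{t,p})'$ be deterministic, let $1\le q<\infty$ and let $\cF_t=\sigma(Y_1,\dots,Y_t)$. For $1\le t\le n$,
\begin{equation}\label{eq:model}
Y_t\,|\,\cF_{t-1}\sim\mathcal P(e^{W_t^\star}),\qquad
W_t^\star=x_t'\bb^\star+\sum_{j=1}^q\gamma_j^\star E_{t-j}^\star,\qquad
E_t^\star=Y_te^{-W_t^\star}-1,
\end{equation}
where $\mathcal P(\mu)$ is the Poisson law with mean $\mu$ and $E_t^\star=0$ for $t\le0$. Exogenous random covariates are covered by conditioning on them.

The closest work is that of Gomtsyan, L\'evy-Leduc, Ouadah, Sansonnet and Blein \cite{glosb}, who designed a variable selection algorithm for \eqref{eq:model} with a sparse $\bb^\star$. It was adapted to negative binomial counts in \cite{gom}. Theorem 2.1 of \cite{glosb} states that the maximum likelihood estimator of $\gamma_1^\star$ converges in probability when $q=1$, $p=0$, the intercept is known, the process is stationary and $\gamma_1^\star$ lies in a compact set not containing $0$. The case with covariates is left open there, and we know of no error bound or selection guarantee for \eqref{eq:model} with a growing number of covariates.

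Our aim is to provide such guarantees. We show that $\bg^\star$ and the regression function can be estimated jointly, with squared error of order $s\log(np)/n$, where $s$ is the number of non null coefficients. The only restriction on the parameters is that $|x_t'\bb|$ and $\|\bg\|_1$ are bounded by an arbitrary constant. The proofs start from the fact that $q$ consecutive null counts erase the memory of the recursion, for all values of the parameter at once. For $q=1$ and the true parameter, this fact underlies the Doeblin condition of \cite{dds03}, which is also used in \cite{glosb}.

Section \ref{sec:classical} recalls the likelihood and Section \ref{sec:proc} defines the estimators. The theorems are stated in Section \ref{sec:results}, followed by the propositions on which the main one rests. All proofs are in Section \ref{sec:proofs}.

\section{Statistical inference}

\subsection{Classical estimation procedure}\label{sec:classical}

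For $\bd=(\bb',\bg')'\in\RR^{p+1+q}$, put $b_t(\bd)=x_t'\bb-\sum_j\gamma_j$. Up to a constant, the log-likelihood is
\[
L(\bd)=\sum_{t=1}^n\big(Y_tW_t(\bd)-e^{W_t(\bd)}\big),
\]
where
\begin{equation}\label{eq:rec}
W_t(\bd)=b_t(\bd)+\sum_{j=1}^q\gamma_jR_{t-j}(\bd),\qquad R_t(\bd)=Y_te^{-W_t(\bd)},
\end{equation}
and $R_t(\bd)=1$ for $t\le0$. The classical estimator maximizes $L$.

The terms of $L$ need not be integrable. For $q=1$, $p=0$ and $0<\gamma_1<\gamma_1^\star$, Jensen's inequality gives
\[
\EE\big[e^{W_3(\beta_0^\star,\gamma_1)}\,|\,Y_1\big]\ge
\exp\Big(\beta_0^\star-\gamma_1+\gamma_1\exp\big\{(\gamma_1^\star-\gamma_1)(Y_1e^{-\beta_0^\star}-1)\big\}\Big),
\]
and the right-hand side has infinite mean. For this reason we do not go through a uniform law of large numbers for $L/n$, as is done in \cite{glosb}, and we use no result of that paper.

\subsection{Estimation procedures in the sparse model}\label{sec:proc}

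Fix $B\ge1$ and let
\[
\Theta=\Big\{\bd:\ \max_{t\le n}|x_t'\bb|\le B,\ \|\bg\|_1\le B\Big\},\qquad \Lambda=\log(n(p+1)).
\]
We write $\|\bd\|_0$ for the number of non null coordinates of $\bd$. Throughout, $\bd^\star\in\Theta$ and $s\ge1$ is an integer such that $\|\bd^\star\|_0\le s$. Neither estimator below uses $s$. The loss is
\[
d(\bd,\bd^\star)^2=\frac1n\sum_{t=1}^n\Delta_t(\bd),\qquad
\Delta_t(\bd)=\big(x_t'(\bb-\bb^\star)\big)^2+\|\bg-\bg^\star\|_2^2 .
\]

\subsubsection{Penalized likelihood}

For $\lambda>0$, let
\begin{equation}\label{eq:pen}
\widehat\bd\in\operatorname*{Argmax}_{\bd\in\Theta}\ \big\{L(\bd)-\lambda\|\bd\|_0\big\}.
\end{equation}
A maximizer exists because $L$ is a continuous function of $((x_t'\bb)_{t\le n},\bg)$, which ranges over a compact set when the support of $\bd$ is confined to a given set. For independent observations, such criteria are studied in \cite{ag}.

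\subsubsection{A two-stage procedure}

Define the set of \emph{renewal times}
\[
\cT=\{a:\ q<a\le n,\ Y_{a-q}=\dots=Y_{a-1}=0\}.
\]
Let $\bt^\star$ be $\bb^\star$ with its intercept replaced by $\beta_0^\star-\sum_j\gamma_j^\star$. Then $W_a^\star=x_a'\bt^\star$ for $a\in\cT$. The first stage is the convex program
\begin{equation}\label{eq:lasso}
\widetilde\bt\in\operatorname*{Argmin}_{\bt:\ \max_t|x_t'\bt|\le2B}\ \Big\{\sum_{a\in\cT}\big(e^{x_a'\bt}-Y_ax_a'\bt\big)+\nu\|\bt\|_1\Big\}.
\end{equation}
For $1\le j\le q$, let $\cT_j$ be the set of $a\in\cT$ such that $a\le n-q$, $Y_a=1$ and $Y_t=0$ for $a<t<a+j$. In the second stage, $\widetilde\gamma_j$ minimizes over $[-B,B]$ the absolute value of the monotone function
\[
\Psi_j(z)=\sum_{a\in\cT_j}\Big\{\exp\big(x_{a+j}'\widetilde\bt+ze^{-x_a'\widetilde\bt}\big)-Y_{a+j}\Big\}.
\]
Adding $\sum_j\widetilde\gamma_j$ to the intercept of $\widetilde\bt$ gives $\widetilde\bb$, and we set $\widetilde\bd=(\widetilde\bb{}',\widetilde\bg{}')'$.

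\subsection{Consistency results}\label{sec:results}

Unless otherwise stated, $c$, $C$ and $n_0$ are positive constants depending only on $B$ and $q$. The first two may change from line to line. We always assume that $n\ge n_0$.

\begin{theo}\label{th:main}
There is a constant $C_0=C_0(B,q)$ with the following property. For every $p\ge0$, every design, every $\bd^\star\in\Theta$ with $\|\bd^\star\|_0\le s$ and every $\lambda\ge C_0\Lambda$, the estimator \eqref{eq:pen} satisfies {\rm(i)--(iii)} with probability at least $1-n^{-2}$.
\begin{itemize}
\item[(i)] We have $\|\widehat\bd\|_0\le3s$ and
\[
\|\widehat\bg-\bg^\star\|_2^2+\frac1n\sum_{t=1}^n\big(x_t'(\widehat\bb-\bb^\star)\big)^2\le C_0\frac{s\lambda}{n}.
\]
\item[(ii)] Suppose that $n^{-1}\sum_t(x_t'w)^2\ge\phi\|w\|_2^2$ whenever $\|w\|_0\le4s$, for some $\phi\in(0,1]$. Then $\|\widehat\bd-\bd^\star\|_2^2\le C_0s\lambda/(n\phi)$.
\item[(iii)] Suppose in addition that every non null coordinate of $\bd^\star$ satisfies $|\delta_i^\star|^2\ge C_0\lambda/(n\phi)$. Then the supports of $\widehat\bd$ and $\bd^\star$ differ by at most $C_0s\Lambda/\lambda$ indices. They coincide if $\lambda>C_0s\Lambda$.
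\end{itemize}
\end{theo}

With $\lambda=C_0\Lambda$, the estimator $\widehat\bg$ is therefore consistent as soon as $s\Lambda/n\to0$, however correlated the covariates are. Since $\bg^\star$ may have null coordinates, $q$ need only be an upper bound on the order, and (iii) selects the lags together with the covariates.

The same proof covers other initial conditions. We say that the \emph{initial residuals are arbitrary} if $E^\star_{1-q},\dots,E_0^\star$ are any random variables in $[-1,\infty)$, included in every $\cF_t$, while $L$ is left unchanged.

\begin{coro}\label{cor}
Let $p=0$ and let the initial residuals be arbitrary. If $\widehat\bd_n$ maximizes $L$ over a fixed compact set containing $\bd^\star$, then $\|\widehat\bd_n-\bd^\star\|_2=O(\sqrt{\log n/n})$ almost surely.
\end{coro}

Theorem 2.1 of \cite{glosb} follows by taking $q=1$, the stationary initial law and a compact set of the form $\{\beta_0^\star\}\times\Gamma$.

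The next theorem shows that the rate $s\Lambda/n$ cannot be improved uniformly over $\Theta$, for well conditioned designs with $p/s\ge n^\epsilon$ and $\epsilon>0$ fixed. It is an instance of the usual lower bound for sparse regression \cite{rwy,ag}, and we include a proof because of the constraint defining $\Theta$.

\begin{theo}\label{th:lower}
Suppose that $|x_{t,i}|\le B$ for all $t,i$, that $p\ge64s$ and that $s\log(p/s)\log(4n)\le n$. Suppose also that $\phi\|w\|_2^2\le n^{-1}\sum_t(x_t'w)^2\le\bar\phi\|w\|_2^2$ whenever $\|w\|_0\le2s$, where $0<\phi\le1\le\bar\phi$. For every estimator $\check\bd$, there is $\bd^\star\in\Theta$ with $\|\bd^\star\|_0\le s$ such that
\[
\PP\Big(d(\check\bd,\bd^\star)^2\ge c\,\frac{\phi}{\bar\phi}\,\frac{s\log(p/s)}{n}\Big)\ge\frac14 .
\]
\end{theo}

Criterion \eqref{eq:pen} is combinatorial. Under stronger assumptions, its rate is attained by the two-stage procedure.

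\begin{theo}\label{th:lasso}
Suppose that $|x_{t,i}|\le B$ for all $t,i$, and let $I=\{0\}\cup\supp\bb^\star$. Suppose that, for some $\kappa\in(0,1]$,
\[
\frac1n\sum_{t=1}^n(x_t'w)^2\ge\frac{\kappa}{s}\|w_I\|_1^2\qquad\text{whenever }\|w_{I^c}\|_1\le3\|w_I\|_1 .
\]
There is $C'=C'(B,q)$ such that, if $\nu=C'\sqrt{n\Lambda}$ and $s\sqrt{\Lambda/n}\le c\kappa$, then $d(\widetilde\bd,\bd^\star)^2\le Cs\Lambda/(n\kappa)$ with probability at least $1-n^{-2}$.
\end{theo}

The minimax rate is a worst case. On an open set of moving average coefficients, the full likelihood does much better.

\begin{theo}\label{th:fast}
In the setting of Theorem \ref{th:main}, suppose that $q\ge2$ and $\gamma_1^\star<0<\gamma_2^\star$. With probability at least $1-n^{-2}$,
\[
\|\widehat\bg-\bg^\star\|_2\le C_\alpha(s\lambda/n)^\alpha\qquad\text{for every }\alpha>0,
\]
where $C_\alpha$ depends only on $\alpha$, $B$, $q$, $\gamma_1^\star$ and $\gamma_2^\star$.
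\end{theo}

Theorem \ref{th:main} rests on three propositions, which require some notation. For an integer $y\ge0$ and $w\in\RR$, let
\[
\pi(y,w)=\frac{e^{yw-e^w}}{y!},\qquad
v(y,w)=\log\frac{\sup_{w'}\pi(y,w')}{\pi(y,w)}=y\log y-y-yw+e^w\ge0 .
\]
Let $q<a\le n$. A \emph{block starting at $a$} is a word $y=(y_a,\dots,y_\ell)$ of nonnegative integers such that $\ell$ is the first $t\ge a$ with $t=n$ or $y_{t-q+1}=\dots=y_t=0$. Here $y_t=0$ for $t<a$ by convention. Running \eqref{eq:rec} along $y$, with $R_t=0$ for $t<a$, defines $W_t(\bd,y)$. Then
\[
Q_{a,\bd}(y)=\prod_{t=a}^{\ell}\pi\big(y_t,W_t(\bd,y)\big)
\]
is a probability on the blocks starting at $a$. Its squared Hellinger distance to $Q_{a,\bd^\star}$ is
\[
h_a^2(\bd)=1-\sum_y\sqrt{Q_{a,\bd}(y)Q_{a,\bd^\star}(y)} .
\]
Let $\tau=\min(\cT\cup\{n+1\})$. The sample consists of the initial segment $Y_1,\dots,Y_{\tau-1}$, followed by one block $Y^{(a)}$ for each $a\in\cT$. On $\{a\in\cT\}$, the law of $Y^{(a)}$ given $\cF_{a-1}$ is $Q_{a,\bd^\star}$. Finally, put $\xi=\sum_{t<\tau}v(Y_t,W_t(\bd^\star))$.

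\begin{prop}\label{prop1}
For arbitrary initial residuals, with probability at least $1-n^{-3}$,
\[
L(\bd)-L(\bd^\star)\le\xi+C(1+\|\bd\|_0)\Lambda-2\sum_{a\in\cT}h_a^2(\bd)\qquad\text{for all }\bd\in\Theta .
\]
For null initial residuals, $\PP(\xi>C\log n)\le n^{-3}$.
\end{prop}

\begin{prop}\label{prop2}
For $\bd\in\Theta$ and $q<a\le n-q$, we have $h_a^2(\bd)\ge c\,\Delta_a(\bd)$.
\end{prop}

\begin{prop}\label{prop3}
For arbitrary initial residuals, with probability at least $1-n^{-3}$,
\[
\sum_{a\in\cT}\Delta_a(\bd)\ge c\,n\,d(\bd,\bd^\star)^2-C(1+\|\bd\|_0)\Lambda\qquad\text{for all }\bd\in\Theta .
\]
\end{prop}

Proposition \ref{prop1} is the main step. Bounding square roots of likelihood ratios by a union bound is a classical idea, see \cite{bc}. Here, however, the counts can exceed every power of $n$ when $\bg^\star$ has coordinates of both signs, so that a grid of polynomial mesh does not approximate the likelihood. We count sign patterns of Taylor polynomials of very high degree instead. Such counts are used in learning theory in \cite{gj}, and the combination of Taylor approximation with real algebraic bounds goes back to Yomdin, see \cite{yomdin}. The resulting net depends on the data. We deal with this by drawing the blocks from a large pool, on which we then condition.

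\section{Proofs}\label{sec:proofs}

\subsection{Preliminary results}

Besides standard inequalities, we use two published results.
\begin{itemize}
\item[(W)] (Warren \cite{warren}, in the form of \cite[Corollary 2.1]{gj}.) A family of $N\ge k$ real polynomials of degree at most $K\ge1$ on $\RR^k$ takes at most $(8eKN/k)^k$ sign vectors in $\{-1,0,1\}^N$. Hence it takes at most $(8eKN)^k$ of them, for every $N\ge1$.
\item[(P)] (Pollard, see \cite[Theorem 9.1]{gkkw}.) Let $\widehat Q$ be the empirical measure of $M$ independent draws from $Q$, and let $\mathcal G$ be a class of functions with values in $[0,U]$. Suppose that, for every sample, $\mathcal G$ is covered by $\mathcal N$ open balls of radius $\epsilon/8$ in $L^1(\widehat Q)$. Then
\[
\PP\Big(\sup_{g\in\mathcal G}|\widehat Qg-Qg|>\epsilon\Big)\le8\mathcal N\exp\big(-M\epsilon^2/(128U^2)\big).
\]
\end{itemize}
There are countably many blocks, so no measurability question arises.

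For a set $S$ of coordinates, let $\Theta_S=\{\bd\in\Theta:\supp\bd\subset S\}$. The likelihood and the loss depend on $\bd$ only through $((b_t(\bd))_{t\le n},\bg)$, and in covering arguments we identify $\bd$ with this vector. Put
\[
\|\bd\|_*=\max\Big\{\max_{t\le n}|b_t(\bd)|,\|\bg\|_1\Big\}.
\]
Then $\Theta_S$ lies in the ball of radius $2B$ of a normed space of dimension at most $k_S=\min(|S|,n+q)$. By the volume argument, for every $r>0$,
\begin{equation}\label{eq:cells}
\Theta_S\text{ can be split into at most }(1+8B/r)^{k_S}\text{ cells of diameter at most }r.
\end{equation}

\begin{lemma}\label{lem:renew}
Let $\rho=2^{-q}\exp(-qe^{2B})$. For arbitrary initial residuals,
\begin{equation}\label{eq:minor}
\PP(a\in\cT\,|\,\cF_{a-2q-1})\ge\rho\qquad(2q<a\le n).
\end{equation}
Moreover, for deterministic $g_1,\dots,g_n\in[0,1]$ and $z>0$,
\begin{equation}\label{eq:spread}
\PP\Big(\sum_{a\in\cT}g_a\le\frac{\rho}{4q}\sum_{a=1}^ng_a-1-z\Big)\le e^{-z}.
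\end{equation}
\end{lemma}

\begin{proof}
The variable $1+E_t^\star$ is nonnegative with conditional mean $1$. Markov's inequality gives $\PP(|E_t^\star|\le1\,|\,\cF_{t-1})\ge1/2$. Thus, with conditional probability at least $2^{-q}$, the residuals at times $a-2q,\dots,a-q-1$ all lie in $[-1,1]$. Whenever the last $q$ residuals lie in $[-1,1]$, we have $W_t^\star\le2B$. Then $Y_t=0$ with probability at least $\exp(-e^{2B})$, in which case the new residual is $-1$. Applying this $q$ times proves \eqref{eq:minor}.

Among the residue classes modulo $2q$ in $\{2q+1,\dots,n\}$, there is one, say $\mathcal A$, with $\sum_{a\in\mathcal A}g_a\ge(2q)^{-1}\sum_{a=1}^ng_a-1$. Since $\{a\in\cT\}\in\cF_{a-1}$, successive conditioning along $\mathcal A$ gives
\[
\EE\exp\Big(-\sum_{a\in\cT}g_a\Big)\le\prod_{a\in\mathcal A}\big(1-\rho(1-e^{-g_a})\big)\le\exp\Big(-\frac\rho2\sum_{a\in\mathcal A}g_a\Big).
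\]
Markov's inequality now yields \eqref{eq:spread}.
\end{proof}

\subsection{Proofs of Propositions \ref{prop1}, \ref{prop2} and \ref{prop3}}

\subsubsection{Proof of Proposition \ref{prop1}}

If $Y\sim\mathcal P(e^w)$, the Chernoff bounds for the two tails give $\PP(v(Y,w)\ge z)\le2e^{-z}$. Hence $\EE e^{v(Y,w)/2}\le3$. Also, for $y\ge1$ and $R=ye^{-w}$, we have $v(y,w)=y(\log R-1+1/R)\ge\log R-1$. Therefore, for every integer $y\ge0$,
\begin{equation}\label{eq:Rv}
\max(1,ye^{-w})\le e^{1+v(y,w)} .
\end{equation}

Choose an integer $m$ with $\log n\le m\le C\log n$ and
\[
(1-\rho)^{\lfloor m/(2q)\rfloor}+3^me^{-2m}\le n^{-5}.
\]
For a block $y$, let $V_{\bd}(y)=\sum_tv(y_t,W_t(\bd,y))$. Call $y$ \emph{regular} if its length is at most $m$ and $V_{\bd^\star}(y)\le4m$.

Under $Q_{a,\bd^\star}$, the length exceeds $m$ with probability at most $(1-\rho)^{\lfloor m/(2q)\rfloor}$, by \eqref{eq:minor}. The first $m$ terms of $V_{\bd^\star}$ (or all of them, if there are fewer) sum to more than $4m$ with probability at most $3^me^{-2m}$. A block is thus irregular with probability at most $n^{-5}$. For null initial residuals the same argument applies to the initial segment. It gives $\PP(\xi>4m)\le n^{-5}$, which is the second claim of the proposition.

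For a block $y$ starting at $a$, define
\[
u_{\bd}(y)=\sqrt{\frac{Q_{a,\bd}(y)}{Q_{a,\bd^\star}(y)}}\;\mathbf 1_{\{y\text{ regular}\}}
=e^{(V_{\bd^\star}(y)-V_{\bd}(y))/2}\,\mathbf 1_{\{y\text{ regular}\}} .
\]
Then $0\le u_{\bd}\le e^{2m}$ and $Q_{a,\bd^\star}u_{\bd}\le1-h_a^2(\bd)$.

\begin{lemma}\label{lem:entropy}
Let $S\ne\emptyset$, and let $N\ge1$ blocks be given, with arbitrary starting times. Then $\Theta_S$ can be split into at most $(nN)^{Ck_S}$ classes such that $|u_{\bd}(y)-u_{\bar\bd}(y)|\le1/n$ for each given block $y$, whenever $\bd$ and $\bar\bd$ are in the same class.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:entropy}]
Apply \eqref{eq:cells} with $r=\frac12(6Be^7)^{-m}\ge n^{-C}$. This gives at most $n^{Ck_S}$ cells. Fix a cell and one of the blocks $y$, starting at $a$. If $u_{\bd}(y)\le1/n$ on the whole cell, this block imposes no constraint. Otherwise $y$ is regular, and the cell contains a point $\bd^0$ with $V_{\bd^0}(y)\le4m+2\log n\le6m$. Write $W_t^0=W_t(\bd^0,y)$ and $R_t^0=y_te^{-W_t^0}$. By \eqref{eq:Rv},
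\begin{equation}\label{eq:prod}
\prod_t\max(1,R_t^0)\le e^{7m}.
\end{equation}

\emph{Step 1: complex perturbations.} By \eqref{eq:rec}, $W_t(\cdot,y)$ extends to an entire function. For $\bd$ in the cell and $z\in\mathbb C$ with $|z|\le2$, put
\[
\bd^z=\bd^0+z(\bd-\bd^0),\qquad D_t=W_t(\bd^z,y)-W_t^0,\qquad \Pi_t=\prod_{i=a}^{t-1}\big(6B\max(1,R_i^0)\big).
\]
By \eqref{eq:prod}, $2r\Pi_t\le1$. We prove by induction that $|D_t|\le2r\Pi_t$. We have
\[
D_t=z\,b_t(\bd-\bd^0)+\sum_{j=1}^{\min(q,t-a)}\Big\{z(\gamma_j-\gamma_j^0)e^{-D_{t-j}}+\gamma_j^0(e^{-D_{t-j}}-1)\Big\}R_{t-j}^0 .
\]
In particular $|D_a|\le2r$. Let $t>a$. For $|D|\le1$ we have $|e^{-D}|\le3$ and $|e^{-D}-1|\le2|D|$. For $a\le i<t$ we have $\max(1,R_i^0)\Pi_i\le\Pi_t/(6B)$. Hence
\[
|D_t|\le2r+6r\max_{a\le i<t}R_i^0+2B\max_{a\le i<t}R_i^0|D_i|\le(8r+4Br)\frac{\Pi_t}{6B}\le2r\Pi_t ,
\]
which completes the induction.

\emph{Step 2: polynomial approximation.} Let $A=4Be^{7m}\le n^C$. By Step 1 and \eqref{eq:prod}, $|W_t(\bd^z,y)|\le2B+Be^{7m}+1\le A$. Also $y_t=R_t^0e^{W_t^0}\le e^{2A}$. Thus, for $|z|\le2$,
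\[
\Big|\sum_t\big(y_tW_t(\bd^z,y)-e^{W_t(\bd^z,y)}\big)\Big|\le m(Ae^{2A}+e^A)\le e^{4A}.
\]
This sum equals $g(\bd^z)$ up to a constant, where $g(\bd)=V_{\bd^\star}(y)-V_{\bd}(y)$. By Cauchy's estimate, the coefficient of $z^i$ in $g(\bd^z)$ has modulus at most $e^{4A}2^{-i}$ for $i\ge1$. Let $P$ be the Taylor polynomial of $g$ at $\bd^0$ of total degree $K$. It is a real polynomial in at most $k_S$ variables. Taking $z=1$ shows that $|g-P|\le e^{4A}2^{-K}$ on the cell. We may therefore choose $K\le n^C$ such that
\[
|g-P|\le\varepsilon:=e^{-2m}/(2n)\qquad\text{on the cell.}
\]

\emph{Step 3: counting.} Let $J=\lceil5m/\varepsilon\rceil\le n^C$. Suppose that two points $\bd,\bar\bd$ of the cell give the same signs to the polynomials $P-j\varepsilon$, $j=-J,\dots,J$. Since $P\le4m+\varepsilon<J\varepsilon$ on the cell, there are two cases. In the first, $|P(\bd)-P(\bar\bd)|\le\varepsilon$. As $u_{\bd}(y)=e^{g(\bd)/2}\le e^{2m}$, we get $|u_{\bd}(y)-u_{\bar\bd}(y)|\le\frac32\varepsilon e^{2m}\le1/n$. In the second, both values of $P$ are below $-5m$, and both values of $u$ lie in $[0,e^{-2m}]\subset[0,1/n]$.

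Split the cell according to the signs of these polynomials for all the blocks. By (W), this creates at most $(8eKN(2J+1))^{k_S}$ classes in each cell.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop1}]
We construct the sample in a particular way. Let $M=\lceil n^4e^{4m}\rceil\le n^C$. For each $a\in\{q+1,\dots,n\}$, draw a \emph{pool} of $M$ independent blocks from $Q_{a,\bd^\star}$, and an index uniform on $\{1,\dots,M\}$. Let $\widehat Q_a$ be the empirical measure of this pool. Draw also the initial segment. All these draws are independent. After the initial segment, at each renewal time $a$, append the block of the pool at $a$ designated by the index at $a$. The event $\{a\in\cT\}$ and the observations before $a$ involve neither this pool nor this index, so the resulting sample has the correct law.

Apply (P) with $\epsilon=16/n$ and $U=e^{2m}$, bounding $\mathcal N$ by Lemma \ref{lem:entropy} with $S$ the set of all coordinates. We obtain
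\begin{equation}\label{eq:pool}
\widehat Q_au_{\bd}\le1-h_a^2(\bd)+16/n\qquad\text{for all $a$ and all }\bd\in\Theta,
\end{equation}
except with probability $8n(nM)^{C(n+q)}e^{-2n^2}\le n^{-4}$.

Now condition on the pools. For each $S\neq\emptyset$, apply Lemma \ref{lem:entropy} to all the blocks in the pools, which number at most $nM$, and choose a representative of each class. These representatives depend only on the pools. For any of them, $\bar\bd$, integrating out the indices from the last to the first gives
\[
\EE\bigg[\prod_{a\in\cT}\frac{u_{\bar\bd}(Y^{(a)})+1/n}{\widehat Q_au_{\bar\bd}+1/n}\ \bigg|\ \text{pools}\bigg]=1 .
\]
Choose $C_2=C_2(B,q)$ so large that $\sum_{k\ge1}(p+q+1)^k(n^2M)^{Ck}e^{-C_2k\Lambda}\le n^{-4}$. By Markov's inequality and a union bound, except with probability $n^{-4}$, this product is at most $e^{C_2|S|\Lambda}$ for every $S$ and each of its representatives. Finally, all the blocks $Y^{(a)}$ are regular except with probability $n^{-4}$.

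Suppose that none of these three exceptional events occurs. Any $\bd\in\Theta$ belongs to some $\Theta_S$ with $1\le|S|\le1+\|\bd\|_0$. Let $\bar\bd$ represent its class. Then $u_{\bd}(Y^{(a)})\le u_{\bar\bd}(Y^{(a)})+1/n$ and, by \eqref{eq:pool},
\[
\widehat Q_au_{\bar\bd}+1/n\le\widehat Q_au_{\bd}+2/n\le\exp\big(18/n-h_a^2(\bd)\big).
\]
It follows that
\[
\sum_{a\in\cT}\log u_{\bd}(Y^{(a)})\le C_2|S|\Lambda+18-\sum_{a\in\cT}h_a^2(\bd).
\]
Twice the left-hand side is the contribution of the times $t\ge\tau$ to $L(\bd)-L(\bd^\star)$. The times $t<\tau$ contribute at most $\xi$, by the definition of $v$.
\end{proof}

\subsubsection{Proof of Proposition \ref{prop2}}

Call a possibly empty word $\omega=(y_a,\dots,y_{t-1})$ a \emph{prefix} if it begins a strictly longer block. Let $Q_{a,\bd}[\omega]$ be the probability that the block begins with $\omega$. Let $W_\omega$ and $W_\omega^\star$ be the values of $W_t$ after $\omega$ under $\bd$ and $\bd^\star$. The affinity of the two laws of the next letter is
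\[
\eta=\sum_{y\ge0}\sqrt{\pi(y,W_\omega)\pi(y,W_\omega^\star)}=\exp\Big(-\tfrac12\big(e^{W_\omega/2}-e^{W_\omega^\star/2}\big)^2\Big).
\]
In the identity $2h_a^2(\bd)=\sum_y\big(\sqrt{Q_{a,\bd}(y)}-\sqrt{Q_{a,\bd^\star}(y)}\big)^2$, keep only the blocks that begin with $\omega$, and group them by their next letter. The Cauchy--Schwarz inequality gives
\begin{align}
2h_a^2(\bd)&\ge Q_{a,\bd}[\omega]+Q_{a,\bd^\star}[\omega]-2\eta\sqrt{Q_{a,\bd}[\omega]Q_{a,\bd^\star}[\omega]}\ \ge\ (1-\eta^2)\,Q_{a,\bd^\star}[\omega]\nonumber\\
&=Q_{a,\bd^\star}[\omega]\Big\{1-\exp\Big(-\big(e^{W_\omega/2}-e^{W_\omega^\star/2}\big)^2\Big)\Big\}.\label{eq:prefix}
\end{align}

For $i\in\{1,2\}$ and $1\le j\le q$, let $\omega_{ij}$ be the letter $i$ followed by $j-1$ zeros. It is a prefix because $a\le n-q$, and
\begin{equation}\label{eq:words}
W_\emptyset=b_a(\bd),\qquad W_{\omega_{ij}}=b_{a+j}(\bd)+i\gamma_je^{-b_a(\bd)} .
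\end{equation}
These quantities are bounded on $\Theta$, so each of these prefixes has probability at least $c$. By \eqref{eq:prefix}, each satisfies $|W_\omega-W_\omega^\star|\le Ch_a(\bd)$. Now
\[
\gamma_j=e^{W_\emptyset}(W_{\omega_{2j}}-W_{\omega_{1j}})\qquad\text{and}\qquad x_a'\bb=W_\emptyset+\sum_j\gamma_j
\]
are Lipschitz functions of these bounded quantities. Hence $\Delta_a(\bd)\le Ch_a^2(\bd)$.\qed

\subsubsection{Proof of Proposition \ref{prop3}}

On $\Theta$, the functions $\Delta_a/(8B^2)$ take values in $[0,1]$ and are $C$-Lipschitz for $\|\cdot\|_*$. For each $S\ne\emptyset$, choose a point $\bar\bd$ in each cell of \eqref{eq:cells} with $r=1/n$. Apply \eqref{eq:spread} with $g_a=\Delta_a(\bar\bd)/(8B^2)$ and $z=C_3|S|\Lambda$. The probability that one of these bounds fails is at most
\[
\sum_{k\ge1}(p+q+1)^k(1+8Bn)^ke^{-C_3k\Lambda}\le n^{-3}
\]
for $C_3=C_3(B,q)$ large enough. Replacing $\bar\bd$ by another point of its cell changes both $\sum_{a\in\cT}\Delta_a$ and $\sum_{a=1}^n\Delta_a$ by at most $C$, and the result follows.\qed

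\subsection{Proofs of Theorem \ref{th:main} and Corollary \ref{cor}}

The renewal times $a>n-q$ contribute at most $8B^2q$ to $\sum_{a\in\cT}\Delta_a$. The three propositions thus give constants $c_1,C_1$ such that, with probability at least $1-3n^{-3}$,
\begin{equation}\label{eq:key}
L(\bd)-L(\bd^\star)\le C_1(1+\|\bd\|_0)\Lambda-c_1n\,d(\bd,\bd^\star)^2\qquad\text{for all }\bd\in\Theta .
\end{equation}
Take $C_0=\max(4C_1,2/c_1)$, so that $\lambda'=\lambda-C_1\Lambda\in[\lambda/2,\lambda]$. Let $k_+$ be the number of indices in $\supp\widehat\bd\setminus\supp\bd^\star$, and $k_-$ the number in $\supp\bd^\star\setminus\supp\widehat\bd$. By \eqref{eq:pen}, $L(\widehat\bd)-L(\bd^\star)\ge\lambda(k_+-k_-)$. Since $1+\|\widehat\bd\|_0\le2s+k_+-k_-$, inequality \eqref{eq:key} gives
\begin{equation}\label{eq:basic}
c_1n\,d(\widehat\bd,\bd^\star)^2+\lambda'(k_+-k_-)\le2C_1s\Lambda\le s\lambda .
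\end{equation}
Hence $k_+-k_-\le2s$. As $k_-\le s$, we also get $c_1n\,d(\widehat\bd,\bd^\star)^2\le2s\lambda$. This proves (i).

Since $\|\widehat\bb-\bb^\star\|_0\le4s$, the assumption of (ii) gives $d(\widehat\bd,\bd^\star)^2\ge\phi\|\widehat\bd-\bd^\star\|_2^2$, which proves (ii). Under the assumption of (iii), the same inequality gives $c_1n\,d(\widehat\bd,\bd^\star)^2\ge2\lambda k_-$. Then \eqref{eq:basic} yields $\lambda(k_++k_-)/2\le2C_1s\Lambda$, which proves (iii).

For Corollary \ref{cor}, choose $B$ such that $\Theta$ contains the compact set. With arbitrary initial residuals, \eqref{eq:key} holds with $\xi$ added to its right-hand side. By the Borel--Cantelli lemma, it holds almost surely for all large $n$. By \eqref{eq:minor}, the first renewal time of the infinite sequence is almost surely finite, so $\xi$ is eventually constant in $n$. Since $L(\widehat\bd_n)\ge L(\bd^\star)$ and $d$ is the Euclidean distance when $p=0$, we conclude that $n\|\widehat\bd_n-\bd^\star\|_2^2=O(\log n)$.\qed

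\subsection{Proof of Theorem \ref{th:lower}}

Consider the $2^s\binom ps$ vectors $\sigma\in\{0\}\times\{-1,0,1\}^p$ with $\|\sigma\|_0=s$. By Hoeffding's inequality for random signs, at least half of them satisfy $\max_t|x_t'\sigma|\le B\sqrt{2s\log(4n)}$. Among these, take a maximal family with mutual Hamming distances larger than $s/2$. Its size $N$ satisfies
\[
N\ge\frac{2^{s-1}\binom ps}{3^{s/2}\binom p{\lfloor s/2\rfloor}}\ge\frac12\Big(\frac{4(p-s)}{3s}\Big)^{s/2}\ge\frac12\Big(\frac ps\Big)^{s/2}\ge\Big(\frac ps\Big)^{s/3}\ge4 .
\]
To each member associate $\bg=0$ and $\bb=\varepsilon\sigma$, where $\varepsilon^2=e^{-B}\log(p/s)/(24n\bar\phi)$. These parameters belong to $\Theta$, and their mutual squared distances for $d$ are at least $\phi\varepsilon^2s/2$.

Under each of them the $Y_t$ are independent. For $|w|,|w'|\le B$, the Kullback--Leibler divergence between $\mathcal P(e^w)$ and $\mathcal P(e^{w'})$ is at most $e^B(w-w')^2/2$. The divergence between two laws of the sample is therefore at most $2e^Bn\bar\phi\varepsilon^2s\le\frac14\log N$. By Fano's inequality, every test between the $N$ parameters errs, under one of them, with probability at least $1-\frac14-\log2/\log N\ge\frac14$. Applying this to the test that selects the parameter closest to $\check\bd$ shows that $d(\check\bd,\bd^\star)^2\ge\phi\varepsilon^2s/8$ with probability at least $1/4$, for one of these $\bd^\star$.\qed

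\subsection{Proof of Theorem \ref{th:lasso}}

We first collect three bounds. The assumptions imply $\Lambda\le n$. The conditional means at the times $a\in\cT$, and at the times $a+j$ with $a\in\cT_j$, are at most $C$, and these times are predictable. For $Y\sim\mathcal P(\mu)$ with $\mu\le C$ and $|z|\le B$, we have $\EE e^{z(Y-\mu)}\le e^{Cz^2}$. The Chernoff bound with parameter $\sqrt{\Lambda/n}$ thus shows that, for $C'$ large enough and with probability at least $1-n^{-3}$,
\begin{equation}\label{eq:score}
\Big\|\sum_{a\in\cT}(Y_a-e^{W_a^\star})x_a\Big\|_\infty\le\frac\nu2,\qquad
\max_j\Big|\sum_{a\in\cT_j}(Y_{a+j}-e^{W_{a+j}^\star})\Big|\le\nu .
\end{equation}

Let $\rho_a\ge\rho$ be the conditional probability in \eqref{eq:minor}. Along each residue class modulo $2q$, the variables $(\mathbf 1_{\{a\in\cT\}}-\rho_a)x_{a,i}x_{a,l}$ are bounded martingale differences. By Azuma's inequality, their sums over $a>2q$ are at most $C\sqrt{n\Lambda}$ in absolute value for all $i,l$, with probability at least $1-n^{-3}$. On this event, absorbing the first $2q$ times in the error term,
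\begin{equation}\label{eq:gram}
\sum_{a\in\cT}(x_a'w)^2\ge\rho\sum_{t=1}^n(x_t'w)^2-C\sqrt{n\Lambda}\,\|w\|_1^2\qquad\text{for all }w .
\end{equation}

By \eqref{eq:minor} and \eqref{eq:words}, $\PP(a\in\cT_j\,|\,\cF_{a-2q-1})\ge c$ for $2q<a\le n-q$. Also $\{a\in\cT_j\}\in\cF_{a+q-1}$. The proof of \eqref{eq:spread}, with step $3q$, gives $\min_j|\cT_j|\ge cn$ with probability at least $1-n^{-3}$. We work on the intersection of these three events.

The first stage is now handled by the usual Lasso argument \cite[Chapter 6]{bvdg}. Put $w=\widetilde\bt-\bt^\star$ and $G=\sum_{t=1}^n(x_t'w)^2$. The vector $\bt^\star$ is feasible in \eqref{eq:lasso} and supported in $I$. Comparing the criterion at $\widetilde\bt$ and $\bt^\star$, and using \eqref{eq:score} and the strong convexity of the exponential on $[-2B,2B]$, we get
\[
e^{-2B}\sum_{a\in\cT}(x_a'w)^2\le\nu\big(3\|w_I\|_1-\|w_{I^c}\|_1\big).
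\]
So $\|w_{I^c}\|_1\le3\|w_I\|_1$, and $\|w\|_1^2\le16\|w_I\|_1^2\le16sG/(n\kappa)$. If $s\sqrt{\Lambda/n}\le c\kappa$ with $c$ small enough, the right-hand side of \eqref{eq:gram} is at least $\rho G/2$. Hence $G\le C\nu\sqrt{sG/(n\kappa)}$, that is, $G\le Cs\Lambda/\kappa$.

For $a\in\cT_j$ we have $W_{a+j}^\star=x_{a+j}'\bt^\star+\gamma_j^\star e^{-x_a'\bt^\star}$. By \eqref{eq:score},
\[
|\Psi_j(\widetilde\gamma_j)|\le|\Psi_j(\gamma_j^\star)|\le\nu+C\sum_{t=1}^n|x_t'w|\le C\sqrt{ns\Lambda/\kappa}.
\]
The derivative of $\Psi_j$ on $[-B,B]$ is at least $c|\cT_j|\ge cn$. Thus $|\widetilde\gamma_j-\gamma_j^\star|^2\le Cs\Lambda/(n\kappa)$. We conclude by writing $x_t'(\widetilde\bb-\bb^\star)=x_t'w+\sum_j(\widetilde\gamma_j-\gamma_j^\star)$.\qed

\subsection{Proof of Theorem \ref{th:fast}}

On the event used for \eqref{eq:key}, Proposition \ref{prop1} and Theorem \ref{th:main}(i) give $\sum_{a\in\cT}h_a^2(\widehat\bd)\le Cs\lambda$, because $L(\widehat\bd)-L(\bd^\star)\ge-s\lambda$. By \eqref{eq:spread}, $|\cT|\ge cn$ except with probability $n^{-3}$. Hence, with probability at least $1-n^{-2}$, some $a\le n-q-4$ satisfies $h_a^2(\widehat\bd)\le Cs\lambda/n$.

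From now on, constants may also depend on $\gamma_1^\star$ and $\gamma_2^\star$. We claim that, for $\bd\in\Theta$, $q<a\le n-q-4$ and every integer $k$ larger than a constant,
\begin{equation}\label{eq:claim}
h_a^2(\bd)\le e^{-k^2}\quad\Longrightarrow\quad\|\bg-\bg^\star\|_2\le Ck\varepsilon_k,\qquad\varepsilon_k=\exp(-ce^{ck}).
\end{equation}
Since $k\varepsilon_k\le C_\alpha e^{-\alpha(k+1)^2}$ and $\|\bg-\bg^\star\|_2\le2B$, the claim implies $\|\bg-\bg^\star\|_2\le C_\alpha h_a(\bd)^{2\alpha}$, and the theorem follows.

To prove \eqref{eq:claim}, let $\omega=(y_a,\dots,y_{t-1})$ be a prefix of length at most $q+1$ with letters in $\{0,1,2\}$. Put $\vartheta_\omega=\gamma_1e^{-W_\omega}$, and $\gamma_3=0$ if $q=2$. For $i\in\{k,k+1\}$ and $l\in\{1,2\}$, the word $(\omega,i,l,0)$ is a prefix because $q\ge2$. Along it,
\begin{align*}
W_{t+1}&=A_{\omega,1}+i\vartheta_\omega,\\
W_{t+2}&=A_{\omega,2}+i\gamma_2e^{-W_\omega}+l\gamma_1e^{-W_{t+1}},\\
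W_{t+3}&=H_i+lG_i,\qquad H_i=A_{\omega,3}+i\gamma_3e^{-W_\omega},\qquad G_i=\gamma_2e^{-A_{\omega,1}-i\vartheta_\omega}.
\end{align*}
Here $W_\omega$ and the $A_{\omega,j}$ are bounded on $\Theta$ and do not depend on $i$ or $l$. Moreover $A_{\emptyset,3}=b_{a+3}$.

At $\bd^\star$ we have $-C\le\vartheta_\omega\le-c$. For large $k$, this gives $-Ck\le W_{t+1}^\star\le0$, $W_{t+2}^\star\le0$, $G_i(\bd^\star)\ge1$ and $W_{t+3}^\star\ge ce^{ck}$. In particular,
\[
Q_{a,\bd^\star}[(\omega,i,l,0)]\ge e^{-Ck\log k}\ge4e^{-k^2}.
\]
If $h_a^2(\bd)\le e^{-k^2}$, then \eqref{eq:prefix} forces $|e^{W_{t+3}/2}-e^{W_{t+3}^\star/2}|\le1$. Therefore $|W_{t+3}-W_{t+3}^\star|\le4e^{-W_{t+3}^\star/2}\le C\varepsilon_k$. Comparing $l=1$ and $l=2$ shows that $G_i$ and $H_i$ each change by at most $C\varepsilon_k$ between $\bd^\star$ and $\bd$.

Call a function $F$ of the parameter \emph{matched} if $|F(\bd)-F(\bd^\star)|\le Ck\varepsilon_k$. If $F$ is matched, $|F(\bd^\star)|\ge c$ and $k$ is large, then $\log|F|$ is matched. Using \eqref{eq:words}, the following functions are thus matched, one after the other:
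\begin{align*}
\vartheta_\omega&=\log G_k-\log G_{k+1},\qquad A_{\omega,3}=(k+1)H_k-kH_{k+1},\\
\gamma_je^{-b_a}&=\log|\vartheta_{\omega_{1j}}|-\log|\vartheta_{\omega_{2j}}|\qquad(1\le j\le q),\\
W_{(1,0,1)}&=A_{\emptyset,3}+\gamma_3e^{-b_a}+\vartheta_{(1,0)},\\
b_a&=W_{(1,0,1)}+\log|\vartheta_{(1,0,1)}|-\log|\vartheta_\emptyset| .
\end{align*}
Since $b_a$ and $\gamma_je^{-b_a}$ are bounded and matched, each $\gamma_j$ is matched. This is \eqref{eq:claim}.\qed

\section{Conclusion}

The consistency theorem of \cite{glosb} extends to sparse Poisson GLARMA models of any finite order, with unknown regression coefficients and far more covariates than observations. In this setting penalized likelihood attains the minimax rate and identifies the relevant covariates and lags, and a procedure based on one convex program attains the same rate for suitable designs.

These results have three limitations. Our constants involve the probability of $q$ consecutive null counts, so they are very large when the counts are large, and they give no practical rule for tuning. The case $q=\infty$, where there are no renewal times, is not covered. Finally, the guarantees concern the estimators of Section \ref{sec:proc}; the analysis of the iterative stability selection algorithm of \cite{glosb} remains open.

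\end{document}
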